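# The Fischer-Burmeister Function under the Piecewise Error Bound: Optimization Problems versus Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods based on the minimum function converge locally quadratically to degenerate and nonisolated solutions of Karush-Kuhn-Tucker (KKT) systems if the piecewise error bound holds. Behling, Fischer, Schönefeld, and Strasdat asked whether reformulations that are not piecewise smooth admit a comparable result. We show that the answer depends on the origin of the system. For smooth nonlinear programs, convex or not, the piecewise error bound implies an error bound on every face of the complementarity set through the solution. As a consequence, a method based on the Fischer-Burmeister function converges locally Q-quadratically under the piecewise error bound alone. For general variational inequalities the answer is negative, as two problems with the piecewise error bound show. On the first, which has quadratic data, constrained Levenberg-Marquardt methods with the Fischer-Burmeister function and the usual regularization converge at best linearly from a truncated cone of starting points. On the second, every continuously differentiable merit function built from the KKT residuals has stationary nonsolutions arbitrarily close to a solution.

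**Keywords.** Karush-Kuhn-Tucker system; nonisolated solution; degenerate solution; piecewise error bound; Fischer-Burmeister function

## 1. Introduction

We study the Karush-Kuhn-Tucker (KKT) system

$$F(x)+g'(x)^\top u=0,\qquad g(x)+s=0,\qquad s\ge0,\ u\ge0,\ s^\top u=0. \tag{1}$$

The functions $F:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^m$ are always assumed to have locally Lipschitz continuous derivatives $F'$ and $g''$. We write $z=(x,s,u)$ and $I:=\{1,\dots,m\}$, and $\mathcal Z$ is the solution set. A solution is degenerate if $s_i=u_i=0$ for some $i\in I$. In general, (1) belongs to a variational inequality. If $F=\nabla f$, it belongs to the nonlinear program

$$f(x)\to\min_x\quad\text{s.t.}\quad g(x)\le0. \tag{2}$$

A complementarity function (C-function) $\phi:\mathbb R^2\to\mathbb R$ vanishes exactly on the two nonnegative half-axes. With $\Omega:=\mathbb R^n\times\mathbb R^m_+\times\mathbb R^m_+$, it turns (1) into the constrained equation

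$$T_\phi(z):=\begin{pmatrix}H(z)\\ (\phi(s_i,u_i))_{i\in I}\end{pmatrix}=0,\quad z\in\Omega,\qquad\text{where}\quad H(z):=\begin{pmatrix}F(x)+g'(x)^\top u\\ g(x)+s\end{pmatrix}. \tag{3}$$

For $\phi=\min$, this equation is piecewise smooth. The LP-Newton method and the constrained Levenberg-Marquardt method can then converge quadratically to solutions that are both degenerate and nonisolated [5,6]. Fischer, Herrich, Izmailov, and Solodov [10] showed that a single hypothesis suffices for this, the *piecewise error bound* (Assumption 1 below).

The Fischer-Burmeister function [9]

$$\varphi(a,b):=a+b-\sqrt{a^2+b^2}$$

is not piecewise smooth [15]. Its advantage is that, with $T:=T_\varphi$, the merit function $\Psi:=\frac12\|T\|^2$ is continuously differentiable [8]. Behling, Fischer, Schönefeld, and Strasdat [2] therefore asked whether the local theory of the minimum function has a counterpart for $\varphi$, or for other reformulations that are not piecewise smooth. They obtained the order $1.5$ under an error bound, provided that the primal solution is isolated. Fischer and Strasdat [11] later obtained the R-order $4/3$ for complementarity systems under a different hypothesis, their index error bound condition. The general nonsmooth theory of Charisopoulos and Davis [4] requires semismoothness uniformly along the solution set, which $T$ need not have near a degenerate solution. To our knowledge, it has remained open whether the hypothesis that suffices for the minimum function also suffices for $\varphi$.

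We show that it does for optimization problems, and that it does not for general variational inequalities.

1. For problem (2), the piecewise error bound implies error bounds on all intersections of the pieces through the solution (Theorem 4.2). No convexity, constraint qualification, or isolatedness is needed. The same holds for zero-sum games with separate constraints, and for monotone $F$ with convex $g_i$.

2. For these problems, a method that uses only $T$ and is globalized by $\Psi$ converges locally Q-quadratically under the piecewise error bound (Theorem 5.3). So does an active-set method with one linear system per step (Corollary 5.4).

3. For general $F$, the piecewise error bound does not make the usual constrained Levenberg-Marquardt methods for $T$ superlinearly convergent (Theorem 6.1). Nor does another C-function with a smooth merit function restore local convergence, because there is a topological obstruction (Theorem 6.2).

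The first result is the central one. Its proof rests on the observation that the piecewise error bound makes $f$ locally constant on $\mathcal Z$. This forces the relation $u^\top s'\approx u'^\top s$ between nearby KKT points $z,z'$, which excludes the configurations that obstruct $\varphi$.

Section 2 introduces faces and subproblems, and Section 3 collects the assumptions and some tools. The error bound on faces is proved in Section 4 and applied in Section 5. Section 6 contains the negative results. Norms are Euclidean, $B(z,\delta)$ is a closed ball, $\operatorname{dist}[z,W]$ is the distance from $z$ to $W$, and $\Pi_W$ is the projection onto a closed convex set $W$.

## 2. Pieces, faces, and subproblems

For $A,B\subseteq I$ with $A\cup B=I$, we call

$$\Omega(A,B):=\{z\in\Omega\mid s_i=0\text{ for }i\in A,\ \ u_i=0\text{ for }i\in B\}$$

a *face*. A face is a *piece* if $A\cap B=\emptyset$. Thus the faces are the intersections of pieces. For any face $E$, we have $\mathcal Z\cap E=\{z\in E\mid H(z)=0\}$.

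From now on, a solution $z^*\in\mathcal Z$ is fixed. A face is *active* if it contains $z^*$. Since there are finitely many faces, every face that comes sufficiently close to $z^*$ is active. We say that *the error bound holds on* an active face $E$ if there are $\kappa,\delta>0$ with

$$\operatorname{dist}[z,\mathcal Z\cap E]\le\kappa\|H(z)\|\qquad\text{for all }z\in E\cap B(z^*,\delta). \tag{4}$$

Applying (4) to $\Pi_E(z)$ then gives, for arbitrary $z\to z^*$,

$$\operatorname{dist}[z,\mathcal Z\cap E]=O\big(\|H(z)\|+\operatorname{dist}[z,E]\big). \tag{5}$$

For each $z\in\Omega$, fix elements $(\alpha_i,\beta_i)$ of Clarke's generalized gradients $\partial\varphi(s_i,u_i)$, and let $G(z)$ be the corresponding generalized Jacobian of $T$. Then $\nabla\Psi(z)=G(z)^\top T(z)$. Positive homogeneity gives $\varphi(s_i,u_i)=\alpha_is_i+\beta_iu_i$, and hence

$$T(z)+G(z)(z'-z)=\begin{pmatrix}H(z)+H'(z)(z'-z)\\ (\alpha_is_i'+\beta_iu_i')_{i\in I}\end{pmatrix}. \tag{6}$$

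The constrained Levenberg-Marquardt subproblem with parameters $\lambda,\mu>0$ reads

$$\|T(z)+G(z)\Delta\|^2+\lambda\big(\|\Delta_x\|^2+\|\Delta_s\|^2\big)+\mu\|\Delta_u\|^2\to\min_\Delta\quad\text{s.t.}\quad z+\Delta\in\Omega. \tag{7}$$

Usual choices are $\lambda=\mu=\|T(z)\|^\nu$ with $\nu\in[1,2]$, while [2] takes $\lambda=\|T(z)\|$ and $\mu=\|T(z)\|^2$. For the positive result, we use the variant

$$\|T(z)+G(z)\Delta\|+\sigma\|\Delta\|\to\min_\Delta\quad\text{s.t.}\quad z+\Delta\in\Omega \tag{8}$$

with $\sigma>0$. This convex problem is coercive and therefore solvable. If both norms are nonzero at a solution $\Delta$, then $\Delta$ also solves (7) with $\lambda=\mu=\sigma\|T(z)+G(z)\Delta\|/\|\Delta\|$.

## 3. Preliminaries

### 3.1. Assumptions

The first assumption is the piecewise error bound of [10].

**Assumption 1.** *The error bound holds on every active piece.*

By Hoffman's lemma [12], it is satisfied whenever $F$ and $g$ are affine. It is also implied by the hypotheses of [2], which are that $x^*$ is locally unique and that $\operatorname{dist}[z,\mathcal Z]=O(\|T(z)\|)$ on $\Omega$ near $z^*$. Indeed, for $z$ near $z^*$ in an active piece $P$, these hypotheses give $\|(x,s)-(x^*,s^*)\|=O(\|H(z)\|)$. Hoffman's lemma for the polyhedron $\{u'\mid(x^*,s^*,u')\in\mathcal Z\cap P\}$ then yields (4).

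The second assumption describes the origin of the system. It is not a regularity condition.

**Assumption 2.** *One of the following conditions holds.*

*(a) There are a function $f$ with locally Lipschitz continuous second derivative and nonzero numbers $c_1,\dots,c_m$ such that*

$$\nabla f(x)+\sum_{i\in I}c_iu_i\nabla g_i(x)=0\qquad\text{for all }z\in\mathcal Z.$$

*(b) $F$ is monotone and $g_1,\dots,g_m$ are convex. In this case we put $c_i:=1$.*

Every nonlinear program (2) satisfies (a) with $c_i=1$. Equality constraints are covered by including their multipliers in $x$ and their Lagrangian terms in $f$.

Condition (a) also holds for certain games. Suppose that $x$ consists of blocks $x^\nu$, that each $g_i$ depends only on one block $x^{\nu(i)}$, and that the blocks of $F$ are $w_\nu\nabla_{x^\nu}f$ with constants $w_\nu\ne0$. Then $c_i=1/w_{\nu(i)}$ is suitable. Two-person zero-sum games correspond to $(w_1,w_2)=(1,-1)$.

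### 3.2. Basic assertions

Fix $L>0$ such that, on $B(z^*,1)$, the maps $H$ and $T$ are $L$-Lipschitz, $\|G(z)\|\le L$, and

$$\|H(z')-H(z)-H'(z)(z'-z)\|\le L\|z'-z\|^2. \tag{9}$$

**Lemma 3.1.** *Let $a,b,a',b'\ge0$ and $(\alpha,\beta)\in\partial\varphi(a,b)$. Then*

*(a) $\frac12\min\{a,b\}\le\varphi(a,b)\le\min\{a,b\}$,*

*(b) $0\le\varphi(a',b')\le\alpha a'+\beta b'$,*

*(c) $0\le\alpha\le b^2/(2a^2)$ if $a>0$, and $0\le\beta\le a^2/(2b^2)$ if $b>0$.*

*Proof.* Part (a) follows from $\varphi(a,b)=2ab/(a+b+\sqrt{a^2+b^2})$ for $(a,b)\neq(0,0)$. Since $\|(1-\alpha,1-\beta)\|\le1$, the upper bound in (b) is the Cauchy-Schwarz inequality. Part (c) is contained in [2, Lemma 3.2]. It follows from $1-(1+\tau)^{-1/2}\le\tau/2$ for $\tau\ge0$. □

**Lemma 3.2.**

*(a) If $z$ and $z+\Delta$ belong to $\Omega\cap B(z^*,1)$, then*

$$\|T(z+\Delta)\|\le\|T(z)+G(z)\Delta\|+L\|\Delta\|^2.$$

*(b) For each $\hat z\in\mathcal Z$ there is $\hat L>0$ such that, for all $z\in\Omega$ near $\hat z$,*

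$$\|T(z)+G(z)(\hat z-z)\|\le\hat L\|z-\hat z\|^2.$$

*Proof.* Part (a) follows from (6), (9), and Lemma 3.1(b). For (b), it suffices by (6) to estimate $\alpha_i\hat s_i+\beta_i\hat u_i$. This term vanishes if $\hat s_i=\hat u_i=0$. If $\hat s_i>0$, then $\hat u_i=0$, and $s_i\ge\hat s_i/2$ near $\hat z$. Lemma 3.1(c) bounds the term by $2u_i^2/\hat s_i\le2\|z-\hat z\|^2/\hat s_i$. The case $\hat u_i>0$ is symmetric. □

The next lemma is the combinatorial core of the paper.

**Lemma 3.3.** *Let $J$ be a finite set, let $c_i\neq0$ for $i\in J$, and let $S\subseteq\mathbb R^J_+\times\mathbb R^J_+$. Suppose that*

*(i) for every $K\subseteq J$, some $(a,b)\in S$ has $a_i=0$ for $i\in K$ and $b_i=0$ for $i\in J\setminus K$,*

*(ii) $\sum_{i\in J}c_i(b_ia_i'-b_i'a_i)=0$ for all $(a,b),(a',b')\in S$.*

*Then $(0,0)\in S$.*

*Proof.* Exchanging the coordinates $a_i$ and $b_i$ preserves (i) and reverses the sign of $c_i$ in (ii). So we may assume that all $c_i$ are positive. Let

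$$K:=\{i\in J\mid a_i'>0\text{ for some }(a',b')\in S\},$$

and take $(a,b)$ from (i). Then $a$ vanishes on $K$ by (i) and outside $K$ by the definition of $K$. Thus (ii) becomes $\sum_ic_ib_ia_i'=0$ for all $(a',b')\in S$. All summands are nonnegative, so $b$ vanishes on $K$. By (i), it vanishes outside $K$ as well. □

The set $S=\{(1,0),(0,1)\}$ satisfies (i) but not (ii). It underlies the example in Subsection 6.2.

## 4. The error bound on faces

With the numbers $c_i$ from Assumption 2, define

$$[z,z']:=\sum_{i\in I}c_i(u_is_i'-u_i's_i).$$

For two solutions, complementarity alone gives $[z,z']=O(\|z-z'\|^2)$. Our assumptions gain one order.

**Lemma 4.1.** *Let Assumptions 1 and 2 hold. Then there are $C,\varepsilon>0$ such that*

$$|[z,z']|\le C\|z-z'\|^3\qquad\text{for all }z,z'\in\mathcal Z\cap B(z^*,\varepsilon).$$

*Proof.* Under Assumption 2(b), any $z,z'\in\mathcal Z$ satisfy

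$$\begin{aligned}0\le(F(x)-F(x'))^\top(x-x')&=u^\top g'(x)(x'-x)+u'^\top g'(x')(x-x')\\&\le(u-u')^\top(g(x')-g(x))=-u^\top s'-u'^\top s.\end{aligned}$$

Hence $u^\top s'=u'^\top s=0$ and $[z,z']=0$.

Now let Assumption 2(a) hold, and put $\Lambda(z):=f(x)+\sum_ic_iu_ig_i(x)$. Since $\Lambda''$ is Lipschitz continuous on $B(z^*,1)$, the trapezoidal rule gives, on this ball,

$$\Lambda(z')-\Lambda(z)=\tfrac12\big(\nabla\Lambda(z)+\nabla\Lambda(z')\big)^\top(z'-z)+O(\|z'-z\|^3).$$

At a solution, $\Lambda(z)=f(x)$, the derivatives with respect to $x$ and $s$ vanish, and $\partial\Lambda/\partial u_i=-c_is_i$. Using $s_iu_i=s_i'u_i'=0$, we obtain a constant $C_0$ with

$$\big|f(x')-f(x)-\tfrac12[z,z']\big|\le C_0\|z'-z\|^3\qquad\text{for all }z,z'\in\mathcal Z\cap B(z^*,1). \tag{10}$$

It therefore suffices to prove $f(x)=f(x^*)$ for all solutions near $z^*$.

Let (4) hold on all active pieces with common constants $\kappa$ and $\delta\le1$. Choose $\varepsilon$ with $3\varepsilon\le\delta$ and $\kappa L\varepsilon\le1/6$, and so small that each $z\in\mathcal Z\cap B(z^*,\varepsilon)$ lies in an active piece. Fix such a point $z$ and such a piece $P$.

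Consider two points of $\mathcal Z\cap P\cap B(z^*,\delta)$ at distance $\ell\le\varepsilon$. Their midpoint belongs to $P$, and by (9) it satisfies $\|H\|\le L\ell^2$. By (4), some point of $\mathcal Z\cap P$ is within $\ell/6$ of the midpoint, and thus within $2\ell/3$ of both given points.

Starting from the pair $z^*,z$, we repeatedly insert such a point between any two neighbours. After $k$ rounds, we have a chain in $\mathcal Z\cap P$ with $2^k$ links, each of length at most $(2/3)^k\varepsilon$. All its points are within $\sum_{j\ge0}(2/3)^j\varepsilon=3\varepsilon$ of $z^*$, so the construction can be continued indefinitely. The form $[\cdot,\cdot]$ vanishes on $P\times P$. Summing (10) along the chain yields

$$|f(x)-f(x^*)|\le C_0\,2^k(2/3)^{3k}\varepsilon^3=C_0(16/27)^k\varepsilon^3.$$

Letting $k\to\infty$ completes the proof. □

**Theorem 4.2.** *Let Assumptions 1 and 2 hold. Then the error bound holds on every active face. In particular, for nonlinear programs (2), the piecewise error bound is equivalent to the error bound on all active faces.*

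*Proof.* Let $E=\Omega(A,B)$ be active. We claim that there is $C_1>0$ such that each $z\in E$ near $z^*$ admits a point $\tilde z\in E$ with

$$\|\tilde z-z\|\le C_1\|H(z)\|\qquad\text{and}\qquad\|H(\tilde z)\|\le\tfrac12\|H(z)\|. \tag{11}$$

Suppose not. Then there are points $z^k\in E$ with $z^k\to z^*$ for which (11) cannot be satisfied with $C_1=k$. The numbers $\varepsilon_k:=\|H(z^k)\|$ are positive and tend to zero. Passing to a subsequence, we may assume that all quotients $s_i^k/\varepsilon_k$ and $u_i^k/\varepsilon_k$ converge in $[0,\infty]$. Put

$$I_s:=\{i\mid s_i^k/\varepsilon_k\to\infty\},\qquad I_u:=\{i\mid u_i^k/\varepsilon_k\to\infty\},\qquad J:=I\setminus(I_s\cup I_u).$$

Since $z^k\in E$, the sets $I_s$ and $I_u$ are disjoint, and

$$A\subseteq J\cup I_u,\qquad B\subseteq J\cup I_s. \tag{12}$$

For $K\subseteq J$, consider the piece

$$P_K:=\Omega\big(K\cup I_u,\ (J\setminus K)\cup I_s\big).$$

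We have $\operatorname{dist}[z^k,P_K]=O(\varepsilon_k)$. Hence $P_K$ is active, and Assumption 1 with (5) provides solutions

$$z^{k,K}\in\mathcal Z\cap P_K\qquad\text{with}\qquad\|z^{k,K}-z^k\|=O(\varepsilon_k). \tag{13}$$

Along a further subsequence, the limits

$$(a^K,b^K):=\lim_{k\to\infty}\varepsilon_k^{-1}\big(s^{k,K}_J,\ u^{k,K}_J\big)$$

exist for all $K\subseteq J$. The set $S$ of these limits has property (i) of Lemma 3.3.

To verify property (ii), take $K,K'\subseteq J$. Lemma 4.1 and (13) give $[z^{k,K},z^{k,K'}]=O(\varepsilon_k^3)$. Indices outside $J$ do not contribute to this form, since both points have $s_i=0$ on $I_u$ and $u_i=0$ on $I_s$. Dividing by $\varepsilon_k^2$ and taking the limit gives (ii).

By Lemma 3.3, there is $K$ with $(s_J^{k,K},u_J^{k,K})=o(\varepsilon_k)$. Let $\tilde z^k$ arise from $z^{k,K}$ by setting these components to zero. Then $\tilde z^k\in E$ by (12), and

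$$\|\tilde z^k-z^k\|=O(\varepsilon_k),\qquad\|H(\tilde z^k)\|=o(\varepsilon_k).$$

This contradicts the choice of $z^k$ and proves the claim.

We conclude with the classical Lyusternik-Graves iteration. If $z\in E$ is close enough to $z^*$, repeated use of (11) produces a sequence in $E$ of total length at most $2C_1\|H(z)\|$. This sequence stays in the neighbourhood where the claim applies, and its limit lies in $\mathcal Z\cap E$. Thus (4) holds with $\kappa=2C_1$. □

## 5. Local convergence

The insight that error bounds attached to index sets lead to fast convergence for $\varphi$ is due to Fischer and Strasdat [11]. The idea of comparing the iterate with a solution whose small components vanish goes back to [2]. Theorem 4.2 now supplies such solutions under the piecewise error bound. We give a short self-contained convergence proof on this basis.

### 5.1. A single step

**Theorem 5.1.** *Let Assumptions 1 and 2 hold. Then there are $C_2,\bar\sigma>0$ and $\varrho\in(0,1)$ such that the following is true for each $z\in\Omega\cap B(z^*,\varrho)$ with $r:=\|T(z)\|>0$.*

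*(a) Some $\bar z\in\mathcal Z$ satisfies $\|\bar z-z\|\le C_2r$ and $\|T(z)+G(z)(\bar z-z)\|\le r/8$.*

*(b) The point $z$ is not stationary for $\Psi$ on $\Omega$.*

*(c) We have $r^{1/3}\le\bar\sigma$. For every $\sigma\in[r^{1/3},\bar\sigma]$, each solution $\Delta$ of (8) satisfies*

$$\|T(z+\Delta)\|+\sigma\|\Delta\|\le\tfrac12\|T(z)\|. \tag{14}$$

*Proof.* (a) Otherwise, there are points $z^k\in\Omega$ with $z^k\to z^*$ and $r_k:=\|T(z^k)\|>0$ for which (a) fails with $C_2=k$. We may assume that all $s_i^k/r_k$ and $u_i^k/r_k$ converge in $[0,\infty]$. Let $A$ and $B$ consist of the indices for which the first and the second limit, respectively, is finite.

By Lemma 3.1(a), $A\cup B=I$. The face $E:=\Omega(A,B)$ satisfies $\operatorname{dist}[z^k,E]=O(r_k)$ and is therefore active. Theorem 4.2 and (5) give $\bar z^k\in\mathcal Z\cap E$ with $\|\bar z^k-z^k\|=O(r_k)$.

Consider (6) for $z=z^k$ and $z'=\bar z^k$. The first block is $O(r_k^2)$ by (9). In the second block, the entries with $i\in A\cap B$ vanish. If $i\notin A$, then $\bar u_i^k=0$, $u_i^k=O(r_k)$, and $\bar s_i^k\le2s_i^k$ for large $k$. By Lemma 3.1(c), the entry is at most $(u_i^k)^2/s_i^k=o(r_k)$. The case $i\notin B$ is symmetric. So the whole vector is $o(r_k)$, a contradiction.

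(b) By (a),

$$\nabla\Psi(z)^\top(\bar z-z)=T(z)^\top\big(T(z)+G(z)(\bar z-z)\big)-r^2\le-\tfrac78r^2.$$

(c) Put $\bar\sigma:=1/(8C_2)$. By (a), the optimal value of (8) is at most $r/4$ whenever $\sigma\le\bar\sigma$. For $\sigma\ge r^{1/3}$, this implies $\|\Delta\|\le r^{2/3}/4$. Since $r\le L\varrho$, we can reduce $\varrho$ so that $r^{1/3}\le\bar\sigma$, $z+\Delta\in B(z^*,1)$, and $L\|\Delta\|^2\le r/4$. Lemma 3.2(a) now gives (14). □

### 5.2. The algorithm and its convergence

**Algorithm 5.2.** Choose $z^0\in\Omega$ and set $\tau_0:=1$. For $k=0,1,2,\dots$, do the following.

1. Stop if $r_k:=\|T(z^k)\|=0$.
2. Compute a solution $\Delta^k$ of (8) for $z=z^k$ and $\sigma=\sigma_k:=\max\{\tau_k,r_k^{1/3}\}$.
3. *Newton step.* If (14) holds, set $z^{k+1}:=z^k+\Delta^k$ and $\tau_{k+1}:=\tau_k$.
4. *Gradient step.* Otherwise, let $d^k:=\Pi_\Omega(z^k-\nabla\Psi(z^k))-z^k$, and take the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $\Psi(z^k+td^k)\le\Psi(z^k)+\frac t2\nabla\Psi(z^k)^\top d^k$. Set $z^{k+1}:=z^k+td^k$ and $\tau_{k+1}:=\tau_k/2$.

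**Theorem 5.3.** *Suppose that Algorithm 5.2 does not stop at a solution.*

*(a) Every accumulation point of $\{z^k\}$ is stationary for $\Psi$ on $\Omega$.*

*(b) Under Assumptions 1 and 2, there is $\epsilon>0$ with the following property. If some iterate lies in $B(z^*,\epsilon)$, then only finitely many gradient steps occur, and $\{z^k\}$ converges Q-quadratically to some $\hat z\in\mathcal Z$.*

*Proof.* (a) The residuals $r_k$ never increase, and each Newton step at least halves them. If there are infinitely many Newton steps, all accumulation points are therefore solutions. Otherwise, the method eventually is the gradient projection method with the Armijo rule. For a continuously differentiable function on a closed convex set, all accumulation points of that method are stationary [3, Proposition 2.3.1].

(b) After renumbering, $z^0\in B(z^*,\epsilon)$ and $\tau_0\le1$. Choose an integer $N\ge0$ with $2^{-N}\le\bar\sigma$. As long as the iterates stay in $B(z^*,\varrho)$, Theorem 5.1(c) allows at most $N$ gradient steps, each of length at most $Lr_0$. By (14), a Newton step has length at most $r_k^{2/3}/2$, so the Newton steps have total length at most $2r_0^{2/3}$. Choose $\epsilon$ with

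$$\epsilon+NL^2\epsilon+2(L\epsilon)^{2/3}\le\varrho.$$

By induction, all iterates stay in $B(z^*,\varrho)$. Hence there are finitely many gradient steps, $r_k\to0$, and $\sigma_k$ eventually equals a constant $\sigma>0$.

Let $k$ be large. For $j\ge k$, inequality (14) gives $\sigma\|\Delta^j\|\le\frac12(r_j-r_{j+1})$. Summation shows that $\{z^k\}$ converges to some $\hat z\in\mathcal Z$, and that

$$2\sigma\|z^k-\hat z\|\le r_k\le L\|z^k-\hat z\|,\qquad2\sigma\|\Delta^k\|\le r_k. \tag{15}$$

We now use the limit as the comparison point in (8). Lemma 3.2(b) and (15) yield

$$\begin{aligned}\|T(z^k)+G(z^k)\Delta^k\|&\le\hat L\|z^k-\hat z\|^2+\sigma\big(\|\hat z-z^k\|-\|\Delta^k\|\big)\\&\le\hat L\|z^k-\hat z\|^2+\sigma\|\hat z-z^{k+1}\|\ \le\ \frac{\hat L}{4\sigma^2}\,r_k^2+\frac12r_{k+1}.\end{aligned}$$

Together with Lemma 3.2(a), this implies

$$r_{k+1}\le\frac{\hat L+L}{2\sigma^2}\,r_k^2.$$

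By (15), the iterates converge Q-quadratically. □

### 5.3. A method with linear systems

Theorem 4.2 also makes inequality constraints in the subproblems locally unnecessary. We combine active-set identification [7] with a gap between small and large components, a device familiar from [17].

Let $z\in\Omega$ with $r:=\|T(z)\|\in(0,1)$, and put $\theta_\ell:=2r^{1-\ell/(m+2)}$. By Lemma 3.1(a), at most $m$ components of $(s,u)$ exceed $\theta_0$. Hence there is $\ell\in\{0,\dots,m\}$ such that no component lies in $(\theta_\ell,\theta_{\ell+1}]$. Define

$$A:=\{i\mid s_i\le\theta_\ell\},\qquad B:=\{i\mid u_i\le\theta_\ell\},\qquad E:=\Omega(A,B),\qquad z^0:=\Pi_E(z).$$

As long as $H(z^k)\neq0$, let $z^{k+1}$ solve

$$\|H(z^k)+H'(z^k)(z'-z^k)\|^2+\|H(z^k)\|^2\|z'-z^k\|^2\to\min_{z'}\quad\text{s.t.}\quad s_A'=0,\ u_B'=0. \tag{16}$$

This requires one linear system per step.

**Corollary 5.4.** *Let Assumptions 1 and 2 hold. If $z\in\Omega\setminus\mathcal Z$ is sufficiently close to $z^*$, then iteration (16) stops at a point of $\mathcal Z$ or converges Q-quadratically to one.*

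*Proof.* As $z\to z^*$, we have $\theta_\ell\to0$, $\|z^0-z\|=O(\theta_\ell)$, and $\|H(z^0)\|=O(\theta_\ell)$. So $E$ is active, and the error bound holds on it by Theorem 4.2.

First impose $z'\in E$ in (16). This gives the constrained Levenberg-Marquardt method of [13, Section 2]. It is shown there that, under (4) and for $z^0$ near $z^*$, the steps are $O(\operatorname{dist}[z^k,\mathcal Z\cap E])$, these distances are at least halved in each step, and the iterates stop in or converge Q-quadratically to a point of $\mathcal Z\cap E$. Thus $\|z^k-z^0\|=O(\theta_\ell)$, uniformly in $k$ and in the finitely many faces.

The components of $(s^0,u^0)$ that are not fixed at zero exceed $\theta_{\ell+1}=\theta_\ell\,r^{-1/(m+2)}$. For small $r$, they therefore remain positive in all iterations. By convexity, their sign constraints can be dropped without changing the iterates. □

## 6. General variational inequalities

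We now show that Assumption 2 cannot be omitted.

### 6.1. Loss of superlinear convergence

Let $n=7$, $m=3$, and $x=(t,v,y)\in\mathbb R\times\mathbb R^3\times\mathbb R^3$. With $\eta:=1/200$ and $\mathbf 1:=(1,1)^\top$, define

$$W:=\eta\begin{pmatrix}1&-\eta\\-\eta&1\end{pmatrix},\qquad e(x):=\begin{pmatrix}v_1\\y_1\end{pmatrix}-t^2\mathbf 1-W\begin{pmatrix}v_2+y_2\\v_3+y_3\end{pmatrix},$$

and consider (1) with

$$F(x):=(0,\ y,\ e(x),\ 0),\qquad g(x):=-v,\qquad z^*:=0. \tag{17}$$

The nonzero blocks of $H$ are $y-u$, $e(x)$, and $s-v$. Write $\zeta:=(v,y,s,u)$ and

$$\mathcal N_\varepsilon:=\{z\in\Omega\mid0<t<\varepsilon^2,\ \ \|\zeta\|<\varepsilon t,\ \ u_1/8<s_1<8u_1\}.$$

This truncated cone fills a fixed positive fraction of every sufficiently small ball around $z^*$.

**Theorem 6.1.** *Problem (17) satisfies Assumption 1. Moreover, there is $\varepsilon>0$ with the following property. Let $z^0\in\mathcal N_\varepsilon$, and let each step $z^{k+1}-z^k$ solve (7) at $z^k$, with any generalized Jacobian and any parameters $0<\mu_k\le\lambda_k\le\|T(z^k)\|$. Then, with $t_0$ the first component of $z^0$,*

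$$\|T(z^k)\|\ge\frac{t_0^2}{19}\,4^{-k}\qquad\text{for all }k\ge1.$$

*Proof.* Let $z$ lie in a piece. By symmetry, we may assume that this piece prescribes $u_1=0$. Put $\omega_j:=s_j+u_j$ for $j=2,3$. On the piece, $\omega_j$ is the free component of the $j$-th pair. The numbers

$$\tilde\omega_2:=(t^2+\eta\omega_3)/\eta^2,\qquad\tilde s_1:=t^2+\eta\tilde\omega_2-\eta^2\omega_3$$

are nonnegative and differ from $\omega_2$ and $s_1$ by $O(\|H(z)\|)$. Substituting them and then setting $v=s$ and $y=u$ gives a solution in the same piece. This proves Assumption 1.

Now consider one step from $z\in\mathcal N_\varepsilon$. Below, the constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $\varepsilon\to0$, uniformly in $z$, $\lambda$, and $\mu$. We have $\lambda\le\|T(z)\|=O(\varepsilon t)$. Since $1-8/\sqrt{65}>1/130$, the vector $a:=(\alpha_1,\beta_1)^\top$ satisfies

$$a\in[1/130,\,1]^2,\qquad Wa\ge\eta\big(\tfrac1{130}-\tfrac1{200}\big)\mathbf 1>0. \tag{18}$$

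Let $z^+=z+\Delta$ minimize the objective of (7) subject only to $s_j^+=u_j^+=0$ for $j=2,3$. We will show that $z^+$ is the next iterate. Put

$$\pi:=(s_1^+,u_1^+)^\top,\qquad\rho:=a^\top\pi,\qquad q:=t^2+2t(t^+-t),\qquad\vartheta:=\lambda\|\zeta^+-\zeta\|.$$

The linearized value $e^+$ of $e$ is obtained from $e(x^+)$ by replacing $(t^+)^2$ with $q$. In view of (6), stationarity with respect to $s_1^+,u_1^+,v^+,y^+$ gives

$$\begin{gathered}(v_1^+,y_1^+)^\top=\pi+\rho a+O(\vartheta),\qquad e^+=-\rho a+O(\vartheta),\\ (v_2^+,v_3^+)^\top=-\rho Wa+O(\vartheta),\qquad(y_2^+,y_3^+)^\top=-\rho Wa+O(\vartheta).\end{gathered} \tag{19}$$

Inserting this into the definition of $e^+$ yields $\pi=q\mathbf 1-\rho Ma+O(\vartheta)$, where $M:=2(\mathrm{Id}+W^2)$. Since $\rho=a^\top\pi$, we get

$$\rho=\frac{q\,a^\top\mathbf 1}{1+a^\top Ma}+O(\vartheta),\qquad\pi=\frac{q\,b}{1+a^\top Ma}+O(\vartheta), \tag{20}$$

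with $b:=(1+a^\top Ma)\mathbf 1-(a^\top\mathbf 1)Ma$. If $W$ were zero, the entries of $b$ would be $1+2\beta_1(\beta_1-\alpha_1)$ and $1+2\alpha_1(\alpha_1-\beta_1)$, both in $[\frac12,3]$. The terms containing $W$ change them by at most $10\|W\|^2<0.01$. So $b\in[0.49,\,3.01]^2$.

By (19) and (20), $\|\zeta^+\|=O(|q|+\vartheta)$. As $\lambda$ is small, this implies $\vartheta=O(\lambda|q|+\lambda\|\zeta\|)$. Stationarity with respect to $t^+$ reads

$$\lambda(t^+-t)=2t\,\mathbf 1^\top e^+=-2t\big(\gamma q+O(\vartheta)\big),\qquad\gamma:=\frac{(a^\top\mathbf 1)^2}{1+a^\top Ma}. \tag{21}$$

Here $\gamma$ lies between positive absolute constants. Multiplying (21) by $2t$ gives

$$(\lambda+4\gamma t^2)\,q=\lambda t^2+O\big(\lambda t^2|q|+\lambda t^2\|\zeta\|\big).$$

Therefore

$$q=(1+o(1))\frac{\lambda t^2}{\lambda+4\gamma t^2}>0,\qquad\frac\vartheta q=O\Big(\lambda+\|\zeta\|+\frac{\lambda\|\zeta\|}{t^2}\Big)=o(1).$$

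For small $\varepsilon$, (20) now shows that $0<u_1^+/8<s_1^+<8u_1^+$, and that $\rho/q$ is bounded below by a positive constant. For $j=2,3$, the derivatives of the objective with respect to $s_j^+$ and $u_j^+$ equal $2\rho(Wa)_{j-1}+O(\vartheta)$ by (19). They are positive by (18). Hence $z^+$ satisfies the optimality conditions of the strictly convex problem (7) and is the next iterate.

By (21), $t^+<t$ and thus $q<t^2$. Moreover,

$$t^+=\frac t2+\frac q{2t}>\frac t2,\qquad\|\zeta^+\|=O(t^2)=O(\varepsilon^2t^+).$$

So $z^+\in\mathcal N_\varepsilon$ if $\varepsilon$ is small.

By induction, each iterate with $k\ge1$ lies in $\mathcal N_\varepsilon$ and satisfies $t_k>2^{-k}t_0$ and $s_j=u_j=0$ for $j=2,3$. At such a point, the first component of $e(x)$ gives $t^2\le s_1+3\|T(z)\|$. Lemma 3.1(a) gives $s_1\le8\min\{s_1,u_1\}\le16\|T(z)\|$. The asserted bound follows. □

On the same problem, the methods based on the minimum function converge quadratically from all points of $\Omega$ near $z^*$, by [10].

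### 6.2. An obstruction for all smooth merit functions

Let $h(t):=e^{-1/t^2}\sin^2(\pi/t)$ for $t\neq0$, and $h(0):=0$. This function is nonnegative and infinitely differentiable. With $n=2$, $m=1$, and $x=(t,v)$, consider (1) for

$$F(x):=(0,\ h(t)-v),\qquad g(x):=-v,\qquad z^*:=0. \tag{22}$$

Then $H(z)=(0,\ h(t)-v-u,\ s-v)$. The solution set consists of the two curves

$$(t,h(t),h(t),0)\qquad\text{and}\qquad(t,0,0,h(t)),\qquad t\in\mathbb R,$$

one in each piece. They meet at the points with $t=1/j$ and so form a chain of loops shrinking to $z^*$. These loops obstruct continuous algorithms, in the spirit of Smale's topological lower bounds [16].

**Theorem 6.2.** *Problem (22) satisfies Assumption 1 and has the following properties.*

*(a) Let $\Theta:\mathbb R^3\times\mathbb R^2_+\to[0,\infty)$ be continuously differentiable, with $\Theta(w,s,u)=0$ if and only if $w=0$ and $su=0$. Then every neighbourhood of $z^*$ contains a point outside $\mathcal Z$ that is stationary on $\Omega$ for the merit function $z\mapsto\Theta(H(z),s,u)$.*

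*(b) For every neighbourhood $V$ of $z^*$ in $\Omega$, there is $c>0$ with the following property. If $R_k:V\to\mathbb R^4$, $k=1,2,\dots$, are continuous maps that fix each point of $\mathcal Z\cap V$, then*

$$\sup_{z\in V}\|T(R_k(z))\|\ge c\qquad\text{for all }k.$$

*If, in addition, $\|T(R_k(z))\|$ is nonincreasing in $k$ for each $z$, then some $z\in V$ satisfies $\|T(R_k(z))\|\ge c$ for all $k$.*

*Proof.* A point of either piece is within $3\|H(z)\|$ of the solution with the same $t$ in that piece. So Assumption 1 holds. Let $t_j$ maximize $h$ on $[\frac1{j+1},\frac1j]$. Then $h_j:=h(t_j)>0$, $h'(t_j)=0$, and $h_j\to0$.

(a) We use a mountain pass argument [1]. Fix $\delta>0$ and put

$$D:=\{\zeta=(v,s,u)\in\mathbb R\times\mathbb R^2_+\mid\|\zeta\|\le\delta\},\qquad\psi_j(\zeta):=\Theta(H(t_j,\zeta),s,u).$$

The only zeros of $\psi_j$ are $\zeta_1:=(h_j,h_j,0)$ and $\zeta_2:=(0,0,h_j)$. As $j\to\infty$, the functions $\psi_j$ converge uniformly on $D$ to a continuous function that vanishes only at $0$. Hence we can fix $j$ such that $t_j<\delta$, $\zeta_1,\zeta_2\in D$, and

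$$\max_{[\zeta_1,\zeta_2]}\psi_j<\min\{\psi_j(\zeta)\mid\zeta\in D,\ \|\zeta\|=\delta\}. \tag{23}$$

Let $\ell$ be the infimum, over all paths in $D$ from $\zeta_1$ to $\zeta_2$, of the maximum of $\psi_j$ along the path. Every such path meets the compact set $D\cap\{s=u\}$, on which $\psi_j$ is positive. Thus $\ell>0$.

The continuous field $d(\zeta):=\Pi_D(\zeta-\nabla\psi_j(\zeta))-\zeta$ vanishes at $\zeta_1$ and $\zeta_2$. For $\tau\in(0,1]$, the map $\zeta\mapsto\zeta+\tau d(\zeta)$ sends $D$ into itself, and uniformly on $D$,

$$\psi_j(\zeta+\tau d(\zeta))\le\psi_j(\zeta)-\tau\|d(\zeta)\|^2+o(\tau).$$

Suppose that $d$ has no zero on the level $\ell$. By compactness, there is $\nu>0$ with $\|d\|^2\ge\nu$ wherever $|\psi_j-\ell|\le\nu$. For small $\tau$, the above map then turns any path with maximum below $\ell+\tau\nu/2$ into a path with the same end points and maximum below $\ell$. This is impossible.

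So $d(\zeta)=0$ for some $\zeta$ with $\psi_j(\zeta)=\ell$. By (23), $\|\zeta\|<\delta$, so $\zeta$ is stationary for $\psi_j$ on $\mathbb R\times\mathbb R^2_+$. The derivative of the merit function with respect to $t$ vanishes at $(t_j,\zeta)$ because $h'(t_j)=0$. Hence this point is stationary on $\Omega$. It lies in $B(z^*,2\delta)$ and is not a solution.

(b) On the rectangle $Q:=[\frac1{j+1},\frac1j]\times[0,1]$, define

$$\Gamma(t,\theta):=\big(t,\ \theta h(t),\ \theta h(t),\ (1-\theta)h(t)\big).$$

Fix $j$ with $\Gamma(Q)\subseteq V$, and put $c:=h_j/6$. The boundary of $Q$ is mapped into $\mathcal Z$, so $R_k\circ\Gamma=\Gamma$ there.

Write $R_k\circ\Gamma=(\tilde t,\tilde v,\tilde s,\tilde u)$. The function $\tilde t-t_j$ is negative on the edge $t=\frac1{j+1}$ and positive on the edge $t=\frac1j$. The function $\tilde s-\tilde u$ is nonpositive on the edge $\theta=0$ and nonnegative on the edge $\theta=1$. By the Poincaré-Miranda theorem [14], two continuous functions with these sign conditions have a common zero in $Q$. At that zero, $|\varphi(\tilde s,\tilde u)|\ge|\tilde s|/2$, and hence

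$$h_j=(h_j-\tilde v-\tilde u)-(\tilde s-\tilde v)+2\tilde s\le6\,\|T(\tilde t,\tilde v,\tilde s,\tilde u)\|.$$

Thus the compact sets $\{z\in\Gamma(Q)\mid\|T(R_k(z))\|\ge c\}$ are nonempty. Under the additional hypothesis they are nested, and so they have a common point. □

Part (a) applies to $\|T_\phi\|^2$ for every C-function $\phi$ whose square is continuously differentiable. For $\phi=\varphi$, the only solution of (7) or (8) at such a stationary point is $\Delta=0$, whatever the parameters. In part (b), $R_k(z)$ may be the $k$-th iterate of any method started at $z$, including methods with memory or arbitrarily long steps. If such a method leaves solutions fixed and drives the residual to zero uniformly near $z^*$, its iterates must depend discontinuously on the starting point. The choice of a piece by the minimum function is such a discontinuity.

## 7. Final remarks

Under the piecewise error bound, the question raised in [2] has a positive answer for nonlinear programs and a negative one for general variational inequalities.

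These results have some limits. The constant of the Q-quadratic rate in Theorem 5.3 depends on the limit point and on the final value of $\sigma$. Theorems 6.1 and 6.2 do not exclude hybrid methods that use $\Psi$ for globalization and the minimum function for the local steps. Finally, Assumption 1 in Theorem 4.2 cannot be replaced by the ordinary error bound for $T$, even for convex programs. For $f=0$ and $g(x)=(x_2,\ x_2+x_1^2)$, the ordinary error bound holds on $\Omega$ near $z^*=0$, whereas (4) fails on the piece $s=0$.
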